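# Guarded Transpose Reduction: One Nearly Gram-Sized Summary for All Unimodal Losses via Clipped Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Transpose reduction compresses a tall $m\times n$ least-squares problem into a Gram matrix, after which one server can fit the model under any regularizer. For the logistic loss, no comparably small coreset exists. We show that this obstruction disappears if a small fraction of a model's predictions may be clipped by a rule that sees only the features.

For arbitrary data, split arbitrarily among nodes, $O(\log m)$ rounds produce a single summary that controls the training loss of the clipped model to within a factor $1+\gamma$. It serves all linear models in a given compact set and all nonnegative unimodal losses of the residual, with a separate loss allowed for each of $K$ classes. It has $n^2\,\mathrm{poly}(K,1/\gamma,\log m)$ entries, and the factor $n^2$ is necessary.

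Building the summary involves a search at the server for which we give no polynomial time bound. For convex Lipschitz losses on bounded data, a variant needs only convex programs. It fits any $Q$ losses fixed in advance, up to an extra additive error, with total communication polylogarithmic in $Q$.

## 1. Introduction

This paper concerns the fitting problem

$$\text{minimize}\quad J(x)+L(x),\qquad L(x)=\sum_{i=1}^m f_{k_i}(d_i^Tx-b_i). \tag{1}$$

The rows $d_i\in\mathbb R^n$ of the data matrix $D$ are spread over $N$ nodes, and $m\gg n$. Each example has an offset $b_i\in\mathbb R$ and a class $k_i\in\{1,\dots,K\}$. The function $J\ge0$ is a regularizer.

For the squared loss, Goldstein, Taylor, Barabin and Sayre (2015) collect $D^TD$ and $D^Tb$ on a server, which then solves (1) for any $J$ without the network. They call this transpose reduction. For other losses they use ADMM, which returns to the data in every iteration of every fit. Can a summary of Gram size do for all losses what $D^TD$ does for one?

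In the usual sense of approximation it cannot. A coreset for the logistic loss needs $\Omega(m/\log m)$ rows even in the plane (Munteanu et al., 2018), because a single omitted row can carry almost all of a model's loss.

We repair the model on such rows without storing them. The summary includes a *guard*, which assigns an interval to each feature vector $d$ and model $x$. The guarded model $h_x(d)$ is $d^Tx$ clipped to this interval. It uses neither the class nor the offset, so it is an ordinary predictor. Its loss $L(h_x)=\sum_i f_{k_i}(h_x(d_i)-b_i)$ counts every example.

Fix $\gamma\in(0,1]$ and a compact set $\mathcal X$ of models. With high probability, Theorem 1 gives a guard and a weighted sample, with unbiased loss $\hat L$, such that

$$h_x(d_i)=d_i^Tx\ \text{ for all but }\gamma m\text{ examples},\qquad L(h_x)\le(1+\gamma)\min\{L(x),\hat L(x)\}.$$

This holds simultaneously for all $x\in\mathcal X$ and all nonnegative unimodal $f_1,\dots,f_K$. The loss can therefore be chosen after communication has ended.

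The sample has $n\,\mathrm{poly}(K,1/\gamma,\log m)$ rows. No bound depends on conditioning, margins, heterogeneity, the growth of the loss, or the size of $\mathcal X$. Theorem 1 does not bound the server's time. Theorem 2 addresses that cost for convex Lipschitz losses on bounded data.

## 2. Related Work

Nearly linear numbers of rows are known to suffice for roughly symmetric losses of at most quadratic growth (Jambulapati et al., 2024). That paper also explains why both restrictions are needed. For example, $|t|^p$ requires $\Omega(n^{p/2})$ rows when $p>2$. Clarkson and Woodruff (2015) give one constant-factor sketch for a family of M-estimators.

For the logistic and hinge losses, relative-error coresets grow with a data-dependent parameter that is infinite on separable data (Munteanu et al., 2018; Mai et al., 2021). Robust coresets (Feldman and Langberg, 2011) leave a fraction of the examples out of the objective. Distributed and high-accuracy solvers (Ghadiri et al., 2024; Ene et al., 2025) treat one objective at a time.

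The closest idea is the omnipredictor, which is trained once and post-processed for each loss (Gopalan et al., 2022; 2024). Its guarantees are additive and require bounded or Lipschitz losses. Theorem 1 is multiplicative, needs no such bounds, and keeps most predictions of the linear model. Foster et al. (2018) showed the statistical value of nonlinear predictors in logistic regression.

We use the following tools from earlier work:

- Weight doubling is due to Clarkson (1995). Related reweighting was used for distributed learning by Balcan et al. (2012) and Daumé et al. (2012).
- Medians of real-valued predictors are used for sample compression by Hanneke et al. (2019).
- Sampling by influence is due to Langberg and Schulman (2010).
- Stable committees come from social choice (Cheng et al., 2019; Jiang et al., 2020).
- Updating a summary only when a query exposes it follows Hardt and Rothblum (2010).

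## 3. Background

A function $f:\mathbb R\to[0,\infty)$ is *unimodal* if its sublevel sets are intervals. Its value between two points is then at most its larger value at those points. Also, for every $\tau$, we have $f\ge f(\tau)$ on at least one of the two closed half-lines at $\tau$. We write $r_i(x)=d_i^Tx-b_i$ for the residual.

Let $p$ be a distribution on the examples. An i.i.d. sample from $p$ is *$\alpha$-accurate* if it estimates, to within $\alpha$, the mass of every open or closed halfspace in $(d,b)$-space. Halfspaces cut out at most $2(m+1)^{n+2}$ subsets. By Hoeffding's inequality, $O(\alpha^{-2}n\log(2m/\delta))$ draws are accurate with probability $1-\delta$. Intersections of $q$ halfspaces need $q$ times as many draws.

Take an $(\eta/2)$-accurate sample of size $s$, where $\eta\le1/4$. Its *$\eta$-quantiles* $v(x)\le u(x)$ are its $\lceil\eta s\rceil$-th smallest and $\lceil\eta s\rceil$-th largest residuals. They are continuous in $x$, and for every $x$,

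$$p\{r>u\}\le2\eta,\qquad p\{r<v\}\le2\eta, \tag{2}$$

$$p\{r\ge\tau\}\ge\eta/2,\qquad p\{r\le\tau\}\ge\eta/2\qquad\text{for }\tau\in\{u,v\}. \tag{3}$$

The next lemma is a weak form of the result of Jiang et al. (2020). Appendix A gives a proof.

**Lemma 1 (stable committees).** *Let finitely many voters have continuous utilities $\phi_i$ on a nonempty compact set $\mathcal X$. Let $\nu$ be a distribution on the voters and let $\beta\in(0,1)$. There is a set $C\subseteq\mathcal X$ of at most $q=\lceil4/\beta\rceil\lceil\log_2(2/\beta)\rceil$ elements such that, for every $x\in\mathcal X$,*

$$\nu\{i:\phi_i(x)>\max_{c\in C}\phi_i(c)\}\le\beta .$$

## 4. Guards Made Easy: A Single Loss

Fix one loss, and suppose every $x\in\mathcal X$ has $L(x)\le\theta$. Pick a fallback model $g\in\mathcal X$. Treat the examples as voters, weighted by their loss under $g$. Apply Lemma 1 to the utilities $d_i^Tx$ and again to $-d_i^Tx$. Let $C$ contain both committees and $g$.

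Clip each prediction $d^Tx$ to the range of the values $d^Tc$ for $c\in C$. Clipping moves a prediction toward that of $g$, and it affects at most a $2\beta$ fraction of the vote. It therefore adds at most $2\beta\theta$ to the loss.

After clipping, the loss on example $i$ is at most its largest loss under a member of $C$. These upper bounds do not depend on $x$, and they sum to at most $|C|\theta$. A sample drawn in proportion to them cannot overlook a dominant row.

This construction depends on the loss and on $\theta$, and it reads the whole dataset. We now remove all three dependencies.

## 5. Guards for All Losses at Once

Let $m_k$ be the size of class $k$. A *band* is a pair $a=(k,j)$ with $j$ an integer and $1\le2^j\le m_k$. There are $A\le K(1+\log_2m)$ bands.

Band $a$ keeps a weight $w_{ia}$ on each example of class $k$, initially $2^j/m_k$. Let $p_a$ denote these weights after normalization. The *influence* of example $i$ is

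$$\rho_i=\sum_{a=(k_i,j)}2^{-j}w_{ia}.$$

**Steps.** Step $t$ supplies functions $G_a^t,H_a^t:\mathbb R^n\to\mathbb R$ for each band. An example of class $k$ is *flagged* in band $a=(k,j)$ if $G_a^t(d_i)>b_i$ or $H_a^t(d_i)<b_i$. The weight $w_{ia}$ of a flagged example is doubled if it is below 4.

Put $\kappa=\lceil\log_2(4m)\rceil$. Over all steps so far, let $G_a(d)$ be the $\kappa$-th largest value of $G_a^t(d)$, and let $H_a(d)$ be the $\kappa$-th smallest value of $H_a^t(d)$.

**The guarded model.** Given thresholds $v_a\le u_a$, define

$$U(d)=\min_a\{u_a+G_a(d)\},\qquad V(d)=\max_a\{v_a+H_a(d)\},$$

$$h_x(d)=\min\{U(d),\max\{V(d),d^Tx\}\}. \tag{4}$$

**Pair steps.** The first $2\kappa-1$ steps ensure that $V\le U$. Each of them chooses a model $c_{aa'}$ and numbers $u_{aa'},v_{aa'}$ for every ordered pair of bands, including $a=a'$, and sets

$$G_a^t(d)=\max_{a'}\{d^Tc_{aa'}-u_{aa'}\},\qquad H_{a'}^t(d)=\min_a\{d^Tc_{aa'}-v_{aa'}\}. \tag{5}$$

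A superscript $\circ$ marks a quantity at the end of these steps. The voter distribution is $\nu=\rho^\circ/\sum_i\rho_i^\circ$.

**The coreset.** Round $\rho_i$ up to a power of two, $\bar\rho_i$, and split the examples into strata according to $(k_i,\bar\rho_i)$. From each stratum $Z$, draw a $\zeta$-accurate uniform sample and give its rows equal weights summing to $|Z|$. The weighted loss $\hat L$ satisfies $\mathbb E\hat L(x)=L(x)$.

With $q$ as in Lemma 1, the parameters are

$$\xi=\frac\gamma5,\quad \eta_1=\frac1{32A\kappa},\quad \beta=\frac{\xi\eta_1}{1000A^2},\quad \eta_2=\frac1{32q\kappa},\quad \zeta=\frac{\xi\eta_2}{512A}.$$

> **Algorithm 1: Guarded transpose reduction**
>
> 1. For $t=1,\dots,2\kappa-1$:
>    - Sample from each $p_a$ to obtain $\eta_1$-quantiles $v_a^t(x),u_a^t(x)$.
>    - Let $c_{aa'}$ minimize $u_a^t(x)-v_{a'}^t(x)$ over $\mathcal X$.
>    - Take step (5) with $u_{aa'}=u_a^t(c_{aa'})$ and $v_{aa'}=v_{a'}^t(c_{aa'})$.
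> 2. For $2\kappa-1$ further steps:
>    - Sample from each $p_a$ to obtain $\eta_2$-quantiles $v_a^t(x),u_a^t(x)$.
>    - Sample voters from $\nu$, with accuracy $\beta$ for intersections of $q$ halfspaces.
>    - On these voters, find committees $C_a^+$ and $C_a^-$ for the utilities $d_i^Tx-u_a^t(x)$ and $v_a^t(x)-d_i^Tx$.
>    - Take a step with $G_a^t(d)=\max_{c\in C_a^+}\{d^Tc-u_a^t(c)\}$ and $H_a^t(d)=\min_{c\in C_a^-}\{d^Tc-v_a^t(c)\}$.
> 3. Draw the coreset. Store it with the quantile samples and the step functions.
> 4. For any later $x$, define $h_x$ by (4) with $u_a=\max_tu_a^t(x)$ and $v_a=\min_tv_a^t(x)$.

No line of Algorithm 1 refers to a loss.

### 5.1 Distributed Implementation

The weights stay on the nodes. To draw a sample, the nodes report their total weights, the server assigns multinomial counts, and the nodes return that many rows. The server chooses the models from the samples and broadcasts the affine functions that make up the step. Each node evaluates these functions on its rows and updates its weights. A step thus takes a constant number of rounds.

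## 6. Application: Regression and Classification

### 6.1 Regression

Take $K=1$ and let $b_i$ be the response. One summary covers least squares, all $\ell_p$ losses, quantile losses, the Huber and Tukey losses, and support vector regression.

Poisson regression fits with $K=2$. A count $l\ge1$ is treated as $l$ copies of its row, with offset $\log l$ and loss $e^t-t-1$. A zero count has offset 0 and loss $e^t$. The total is half the deviance.

### 6.2 Binary Classifiers

Take $K=2$, $b_i=0$, $f_1(t)=\varphi(t)$ and $f_2(t)=\varphi(-t)$. One summary covers the logistic, hinge, exponential and zero-one losses under all class costs. In either application the server may add any regularizer $J\ge0$, including the lasso penalty.

## 7. Handling the Server's Cost

The choices of models in Algorithm 1 are nonconvex searches. For convex losses they can be avoided. We replace quantiles by tail means in the pair steps, and we enlarge the guard only when a fit requires it.

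Assume $\|d_i\|\le1$, $|b_i|\le R$ and $\mathcal X=\{\|x\|\le R\}$, and fix $\varepsilon>0$. The mean of the top $\alpha$ fraction of the residuals under a distribution is

$$T_\alpha^+(x)=\min_\tau\{\tau+\alpha^{-1}\mathbb E(r(x)-\tau)_+\}. \tag{6}$$

This function is convex (Rockafellar and Uryasev, 2000). The mean $T_\alpha^-$ of the bottom $\alpha$ fraction is concave. Hats denote sample versions.

Keep $\xi,\eta_1,\beta$ as above. Set $S=\lceil4A\kappa\beta^{-2}\log(3+6Rm/\varepsilon)\rceil$ and $\eta_2=1/(16S)$, and define $\zeta$ by the same formula as before.

Example $i$ *objects* to $x$ on the upper side of band $a$ if

$$d_i^Tx-u_a-G_a(d_i)>\beta\,[G_a(d_i)-G_a^\circ(d_i)]+\varepsilon/m. \tag{7}$$

It objects on the lower side if $v_a+H_a(d_i)-d_i^Tx>\beta[H_a^\circ(d_i)-H_a(d_i)]+\varepsilon/m$. An example of any class may object in any band.

> **Algorithm 2: Guards from convex programs**
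>
> 1. Take $2\kappa-1$ pair steps. For each pair $(a,a')$, minimize $\hat T^+_{\eta_1}-\hat T^-_{\eta_1}$ over $\mathcal X$, using $(\eta_1/2)$-accurate samples from $p_a$ and $p_{a'}$ respectively. Repeat on $O(\log(A\kappa/\delta))$ fresh samples and keep the smallest value. Its minimizer and two tail means are $c_{aa'},u_{aa'},v_{aa'}$.
> 2. Now and after every later step, draw fresh $\eta_2$-quantile samples, a voter sample, and $O(\xi^{-1}\log(QS/\delta))$ independent coresets.
> 3. When a loss arrives:
>    - Choose $v_a^\circ\le u_a^\circ$ in $[-2R,2R]$ to minimize $\max_a2^j\max\{f_k(v_a^\circ),f_k(u_a^\circ)\}$, subject to $u_a^\circ-v_{a'}^\circ\ge u_{aa'}-v_{aa'}$ for all pairs in all pair steps.
>    - Minimize $\hat L$ on each coreset. Let $\hat x$ attain the smallest value.
>    - Let $[v_a,u_a]$ be the smallest interval containing $v_a^\circ$, $u_a^\circ$ and the current quantiles of $\hat x$.
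>    - If more than a $2\beta$ fraction of the sampled voters object on one side of one band, take a step with $G_a^t(d)=d^T\hat x-u_a$ and $H_a^t(d)=d^T\hat x-v_a$ for all $a$, and restart this fit. Otherwise return $h_{\hat x}$.

## 8. Approximation Theory

Call a sequence of steps *admissible* if, in every band, the flagged $p_a$-masses sum to at most $1/2$. For a loss, a model $x$ and thresholds $v_a\le u_a$, put

$$\ell_i=f_{k_i}(r_i(x)),\qquad \Theta=\max_{a=(k,j)}2^j\max\{f_k(v_a),f_k(u_a)\},\qquad M=\sum_i\min\{\ell_i,2\bar\rho_i\Theta\}.$$

Let $\hat M$ be the coreset estimate of the truncated loss $M$. The server can compute $\hat M$. Clearly $M\le L(x)$ and $\hat M\le\hat L(x)$. In the following lemmas all samples are assumed accurate.

**Lemma 2.** *After admissible steps, $p_a(i)\le8\cdot2^{-j}$, $1/m\le\rho_i\le16$ and $\sum_i\rho_i\le2A$. Moreover, every $y\in[V(d_i),U(d_i)]$ satisfies*

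$$f_{k_i}(y-b_i)\le2\rho_i\Theta .$$

*Proof.* A step multiplies a band's total weight by at most one plus the flagged mass. The total therefore stays between $2^j$ and $e^{1/2}2^j<2\cdot2^j$. Each weight stays in $[2^j/m_k,8)$. This gives the first three bounds.

Let $k=k_i$. In band $(k,0)$ all weights are below 2, so there is a largest $j$ with $w_{ia}<4$, where $a=(k,j)$. If $(k,j+1)$ is a band, then $\rho_i\ge4\cdot2^{-j-1}$. Otherwise $\rho_i\ge1/m_k>2^{-j-1}$. In both cases $2^{-j}\le2\rho_i$.

The weight $w_{ia}$ began at $1/m$ or more, so example $i$ was flagged fewer than $\kappa$ times in band $a$. Hence $G_a(d_i)\le b_i\le H_a(d_i)$. It follows that $y-b_i\in[v_a,u_a]$. Unimodality gives $f_k(y-b_i)\le2^{-j}\Theta\le2\rho_i\Theta$. ∎

**Lemma 3.** *Suppose $u_a^\circ-v_{a'}^\circ\ge u_{aa'}-v_{aa'}$ for all pairs in all pair steps. Then $V^\circ\le U^\circ$ on $\mathbb R^n$. If $[v_a,u_a]\supseteq[v_a^\circ,u_a^\circ]$ for every $a$, then the fallback predictor $g=U^\circ$ satisfies $V\le g\le U$ after any number of further steps.*

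*Proof.* In each pair step,

$$v_{a'}^\circ+H_{a'}^t(d)\le v_{a'}^\circ+d^Tc_{aa'}-v_{aa'}\le u_a^\circ+d^Tc_{aa'}-u_{aa'}\le u_a^\circ+G_a^t(d).$$

Both $H_{a'}^\circ$ and $G_a^\circ$ are medians over the $2\kappa-1$ pair steps, so the inequality passes to them. It holds for all $a$ and $a'$, which gives $V^\circ\le U^\circ$. Further steps and wider thresholds can only raise $U$ and lower $V$. ∎

**Lemma 4.** *Let $\tau$ be an $\eta$-quantile of $x$ in band $a=(k,j)$, from a sample drawn at any time so far. If $\theta=2^jf_k(\tau)\le\Theta$, then $\theta\le16M/\eta$.*

*Proof.* Let $E$ be the set of examples of class $k$ with $\ell_i\ge2^{-j}\theta$. By unimodality and (3), $E$ had $p_a$-mass at least $\eta/2$ when the sample was drawn. Weights never decrease, so $\sum_{i\in E}w_{ia}\ge\eta2^j/2$. For $i\in E$, the bounds $\bar\rho_i\ge2^{-j}w_{ia}$ and $w_{ia}<8$ give

$$\min\{\ell_i,2\bar\rho_i\Theta\}\ge2^{-j}\theta\,w_{ia}/8 .$$

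Summing over $E$ yields $M\ge\eta\theta/16$. ∎

**Lemma 5.** *After admissible steps, $|\hat M-M|\le\xi\eta_2\Theta/32$ for all models, losses and thresholds.*

*Proof.* Within a stratum, $\bar\rho_i$ is a constant $\bar\rho$, and $\{i:\ell_i>z\}$ is a disjoint union of at most two halfspaces. The sample estimates its frequency to within $2\zeta$. Integrate over $0\le z\le2\bar\rho\Theta$ and sum over the strata. The total error is at most $4\zeta\Theta\sum_i\bar\rho_i\le16A\zeta\Theta=\xi\eta_2\Theta/32$. ∎

We can now prove the main result. Communication is counted in real numbers.

**Theorem 1.** *Fix any data, any partition among $N$ nodes, any nonempty compact $\mathcal X\subset\mathbb R^n$, and $\gamma,\delta\in(0,1]$. There is $P=\mathrm{poly}(K,1/\gamma,\log(2m/\delta))$ such that Algorithm 1 uses $O(\log 2m)$ rounds, sends $(Nn+n^2)P$ numbers in total, and stores $n^2P$ numbers. Each node evaluates at most $P$ affine functions per row.*

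*With probability at least $1-\delta$, the following hold for all $x\in\mathcal X$ and all nonnegative unimodal $f_1,\dots,f_K$.*

*(a) $h_x(d_i)=d_i^Tx$ for all but at most $\gamma m$ examples.*

*(b) The number $\bar L(x)=\frac{1+\xi}{1-\xi}\hat M$, computed from the summary, satisfies*

$$L(h_x)\le\bar L(x)\le(1+\gamma)\min\{L(x),\hat L(x)\}.$$

*Proof.* There are $4\kappa-2$ steps, each made of polynomially many affine functions. There are $O(K\log2m)$ strata, and every required accuracy is inverse polynomial. The costs follow from Sections 3 and 5.1. Each sample is fresh given the past, so a union bound makes all of them accurate with probability $1-\delta$. We assume this from now on.

*Admissibility.* By (2), a pair step flags mass at most $4A\eta_1$ in each band, and a committee step flags at most $4q\eta_2$. Each phase therefore contributes at most $1/4$.

*The fallback.* Fix $x$ and a loss. Let $u_a^\circ$ and $v_a^\circ$ be the largest and smallest quantiles of $x$ over the pair steps. Since $c_{aa'}$ minimizes $u_a^t-v_{a'}^t$, Lemma 3 applies. Lemma 2, used at the end of the pair steps, gives

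$$\ell_i^g:=f_{k_i}(g(d_i)-b_i)\le2\rho_i^\circ\Theta^\circ .$$

Unimodality gives $\Theta^\circ\le\Theta$. All thresholds are quantiles of $x$, and $\eta_2\le\eta_1$. By Lemma 4,

$$\Theta^\circ\le16M/\eta_1,\qquad \Theta\le16M/\eta_2. \tag{8}$$

*Few predictions are clipped.* In a committee step, the set

$$\{i:d_i^Tx>u_a^t(x)+G_a^t(d_i)\}$$

is an intersection of at most $q$ halfspaces. By Lemma 1 and the accuracy of the voter sample, its $\nu$-mass is at most $2\beta$.

If $d_i^Tx>u_a+G_a(d_i)$, then $i$ lies in this set in at least $\kappa$ of the $2\kappa-1$ committee steps. Such examples thus have $\nu$-mass at most $4\beta$. The same argument applies to the lower side. Summing over bands and sides, the set $B$ of clipped examples has $\nu(B)\le8A\beta$, so

$$\sum_{i\in B}\rho_i^\circ\le16A^2\beta .$$

Since $\rho_i^\circ\ge1/m$ and $16A^2\beta\le\gamma$, this proves (a).

*The guarded loss.* Let $\ell_i'$ be the loss of $h_x$ on example $i$. Lemma 2 gives $\ell_i'\le2\bar\rho_i\Theta$. Outside $B$ we have $\ell_i'=\ell_i$. On $B$, the value $h_x(d_i)$ lies between $d_i^Tx$ and $g(d_i)$, so $\ell_i'\le\ell_i+\ell_i^g$. Using (8),

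$$L(h_x)\le M+\sum_{i\in B}\ell_i^g\le M+\frac{512A^2\beta}{\eta_1}M\le(1+\xi)M .$$

Lemma 5 and (8) give $|\hat M-M|\le\xi M$. Hence $L(h_x)\le\bar L(x)$. Finally, $\hat M\le\min\{(1+\xi)L(x),\hat L(x)\}$ and $(1+\xi)^2/(1-\xi)\le1+5\xi$. This proves (b). ∎

**Corollary 1.** *Assume that the minima over $\mathcal X$ below are attained.*

*(i) On the event of Theorem 1, for every nonnegative unimodal loss and every $J\ge0$, a minimizer $\bar x$ of $J+\bar L$ satisfies*

$$J(\bar x)+L(h_{\bar x})\le(1+\gamma)\min(J+L).$$

*(ii) Fix $Q$ such problems in advance, and draw $\lceil2\gamma^{-1}\log(2Q/\delta)\rceil$ independent coresets, large enough that the event of Theorem 1 covers all of them. For each problem, minimize $J+\hat L$ on every coreset and keep the solution $\hat x$ of smallest value. With probability at least $1-2\delta$, all $Q$ solutions satisfy*

$$J(\hat x)+L(h_{\hat x})\le(1+\gamma)^2\min(J+L).$$

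*Proof.* Part (i) is immediate from Theorem 1(b). For (ii), let $x^*$ minimize $J+L$. By Markov's inequality, each coreset satisfies $\hat L(x^*)\le(1+\gamma)L(x^*)$ with probability at least $\gamma/2$. With probability $1-\delta$, every problem has such a coreset. Apply Theorem 1(b) to the coreset that produced $\hat x$. ∎

In part (ii), the server solves problem (1) on a weighted sample. This fit is convex whenever the original problem is.

**Theorem 2.** *Assume $\|d_i\|\le1$, $|b_i|\le R$ and $\mathcal X=\{\|x\|\le R\}$. Let $Q$ losses be fixed in advance and revealed one at a time, with every $f_k$ nonnegative, convex and 1-Lipschitz. With probability at least $1-\delta$, Algorithm 2 returns for each loss a predictor $h$ with*

$$L(h)\le(1+\gamma)\min_{x\in\mathcal X}L(x)+\varepsilon .$$

*All $Q$ fits together use $P$ rounds and $(Nn+n^2)P$ numbers, where $P=\mathrm{poly}(K,1/\gamma,\log(2mQ/\delta),\log(2+R/\varepsilon))$. Apart from polynomial-time operations, the server solves only convex programs of size $\mathrm{poly}(n,P)$, at most $P$ per fit.*

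*Proof.* We assume that every sample is accurate. The sets defined by (7) are halfspaces in $d_i$ and one further coordinate, which is fixed before the voter sample is drawn. We can therefore estimate their $\nu$-masses to within $\beta$. The final union bound covers the pair steps and at most $S+1$ later draws of the samples.

*Pair steps.* At most an $\eta_1$ fraction of a sample exceeds its top tail mean, and the same holds below. So each pair step flags mass at most $4A\eta_1$, as before.

Let $x'$ minimize $T^+_{\eta_1/4}-T^-_{\eta_1/4}$, with the two terms taken under $p_a$ and $p_{a'}$. Apply Markov's inequality in (6) at the minimizing $\tau$. This gives $\hat T^+_{\eta_1}(x')\le T^+_{\eta_1/4}(x')$ with probability at least $3/4$. The lower tail is symmetric. After the repetitions we may therefore assume that, in every pair step,

$$u_{aa'}-v_{aa'}\le T^+_{\eta_1/4}(x)-T^-_{\eta_1/4}(x)\quad\text{for all }x\in\mathcal X. \tag{9}$$

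Fix a loss with minimizer $x^*$ and minimum $L^*$. By (9), the extreme tail means of $x^*$ over the pair steps are feasible values of $u_a^\circ$ and $v_a^\circ$. By Jensen's inequality and $p_a(i)\le8\cdot2^{-j}$, the value of $f_k$ at each is at most $32\cdot2^{-j}L^*/\eta_1$. Hence $\Theta^\circ\le32L^*/\eta_1$. Lemmas 2 and 3 give a fallback $g$ with

$$\ell_i^g\le64\rho_i^\circ L^*/\eta_1. \tag{10}$$

*Number of later steps.* For each example and band, sum

$$\log\big(\varepsilon/(m\beta)+G_a^t(d_i)-G_a^\circ(d_i)\big)$$

over the $\kappa$ largest values $G_a^t(d_i)$.This sum never decreases. All step functions lie in $[-3R,3R]$ on the data, so it increases by at most $\kappa\log(1+6Rm/\varepsilon)$ in total. If (7) holds when a step is taken, the new value replaces $G_a(d_i)$ among the $\kappa$ largest. The sum then increases by at least $\log(1+\beta)\ge\beta/2$.

Define the symmetric sum for the lower side. Add over bands and sides, and average over $\nu$. Every later step has objectors of $\nu$-mass at least $\beta$, so it raises this total by at least $\beta^2/2$. There are thus at most $S$ later steps over all fits.

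By (2), each later step flags mass at most $4\eta_2$. Since $4\eta_2S=1/4$, the sequence is admissible. The cost bounds follow.

*Quality of a returned predictor.* Suppose $y=d_i^T\hat x$ is clipped from above, to $h=u_a+G_a(d_i)$. Since $g(d_i)\le u_a+G_a^\circ(d_i)$, we have $G_a(d_i)-G_a^\circ(d_i)\le y-g(d_i)$. If $i$ does not object, then

$$y-h\le\beta\,(y-g(d_i))+\varepsilon/m .$$

Convexity and the Lipschitz bound give $\ell_i'\le\ell_i+\beta\ell_i^g+\varepsilon/m$. Clipping from below is symmetric.

The objectors have total $\nu$-mass at most $6A\beta$, and they satisfy $\ell_i'\le\ell_i+\ell_i^g$. Every example satisfies $\ell_i'\le2\bar\rho_i\Theta$. Together with (10), this gives

$$L(h)\le M+(\beta+6A\beta)\frac{128A}{\eta_1}L^*+\varepsilon\le M+\xi L^*+\varepsilon .$$

Each threshold is one of $v_a^\circ,u_a^\circ$ or a quantile of $\hat x$. Lemma 4 therefore gives $\Theta\le32\max\{L^*,M\}/\eta_2$. By Lemma 5, $|\hat M-M|\le\xi\max\{L^*,M\}$.

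As in Corollary 1, we may assume that for each draw and each of the $Q$ losses, some coreset has $\hat L(x^*)\le(1+\xi)L^*$. On the coreset that produced $\hat x$, it follows that $\hat M\le(1+\xi)L^*$. Hence $M\le\frac{1+\xi}{1-\xi}L^*$, and $L(h)\le(1+5\xi)L^*+\varepsilon$. ∎

Finally, Gram size cannot be avoided in Theorem 1.

**Proposition 1.** *Let $n$ be even, $m=n/2$, $K=1$, $b=0$ and $\gamma\le1/4$. Let $\mathcal X$ be the unit ball and $f(t)=t^2$. Suppose a summary determines $h_x$ and $\bar L$ satisfying Theorem 1(a) and $L(h_x)\le\bar L(x)\le(1+\gamma)L(x)$ for all $x\in\mathcal X$. Then the matrices $D\in\{\pm1\}^{m\times n}$ require at least $2^{n^2/8-n/2}$ distinct summaries.*

*Proof.* Suppose $D$ and $D'$ share a summary. Choose a unit vector $x\in\ker D$ that is not orthogonal to any row of $D'$ outside the row space of $D$. Then $\bar L(x)=0$, so $h_x$ vanishes on all rows of $D'$. By (a), all but $\gamma m$ of those rows lie in the row space of $D$.

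That space contains at most $2^m$ sign vectors. So at most $2^{m+m^2+\gamma mn}$ matrices share a summary with $D$. There are $2^{mn}$ matrices in all. ∎

## 9. Discussion

### 9.1 Effect of Clipping

The predictor is not linear, and the coreset lower bound quoted in Section 1 shows that some relaxation is needed. It remains small: $h_x$ is built from minima, maxima and order statistics of polynomially many affine functions, a number independent of $n$.

Linearity entered the guarantees of Theorem 1 only through continuity and the count of halfspaces. For any finite family $\mathcal X$ of real-valued models, replace $d^Tx$ by $x(d)$. The required sets are then defined by thresholding $x(d_i)-b_i$ or $x(d_i)-c(d_i)$, and there are $O(|\mathcal X|^2m)$ of them. Parts (a) and (b) thus hold with $P\log(2|\mathcal X|)$ stored rows and $P$ stored models. This includes scalar-output neural networks with finite-precision weights.

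### 9.2 Communication and Computation

The least-squares reduction is exact and takes one round. The reduction here is approximate and takes logarithmically many rounds. The polynomial $P$ has high degree, so the algorithms as stated are not practical. Our guarantees concern training loss and scalar predictions.

Theorem 2 avoids nonconvex search, but it may return to the network a bounded number of times and does not assert property (a). We do not know whether a summary for all convex losses can be completed in polynomial time before any loss is named.

## 10. Conclusion

Once a $\gamma$ fraction of predictions may be clipped, transpose reduction extends from the squared loss to all nonnegative unimodal losses in (1). For a fixed number of classes and fixed relative accuracy, one summary of nearly Gram size serves every such loss, every regularizer and every model in a given compact set, with no assumption on the data.

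## Appendix A. Stable Committees

We prove Lemma 1 using the lottery argument of Cheng et al. (2019) and a simplified form of the rounding of Jiang et al. (2020).

First let $\mathcal X$ be finite, and put $s=\lceil4/\beta\rceil$. Consider the zero-sum game in which one player picks an $s$-tuple $C$ and the other picks $x$. The payoff to the second player is $\nu\{i:\phi_i(x)>\max_C\phi_i\}$.

Against any distribution of $x$, drawing the members of $C$ independently from that same distribution gives expected payoff at most $1/(s+1)$, by symmetry. By the minimax theorem, some random $C$ has expected payoff at most $\beta/4$ against every $x$.

Let $\theta_i$ be a median of the random variable $\max_C\phi_i$. If $\phi_i(x)>\theta_i$, then voter $i$ strictly prefers $x$ to all of $C$ with probability at least $1/2$. Hence $\nu\{i:\phi_i(x)>\theta_i\}\le\beta/2$ for every $x$.

Now take the union of $\lceil\log_2(2/\beta)\rceil$ independent copies of $C$. For each voter, its best utility is below $\theta_i$ with probability at most $\beta/2$. Some outcome therefore leaves at most $\beta/2$ of the voters' mass below their medians. That outcome is the required committee.

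For compact $\mathcal X$, apply this to increasing finite subsets with dense union, and pass to a convergent subsequence of the resulting $q$-tuples. Suppose some $x$ were strictly preferred to the limit by voters of mass above $\beta$. By continuity, a nearby point of the dense union would be strictly preferred by the same voters to all sufficiently late committees. This is a contradiction. ∎
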